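# A Community Formation Game without Spurious Stable Equilibria on Overlapping Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, Sun and Wang proposed to read overlapping communities off an equilibrium of a game played by the nodes of a network, and asked for better gain and loss functions. In this paper, we study whether any choice of these functions forces the equilibria to be correct.

For bounded, integer-valued local utilities, none does. On random regular networks of constant degree with planted communities of linear size, every anonymous potential game of this kind has a Nash equilibrium that is almost independent of the communities, and selfish moves cannot escape from its vicinity. For real-valued utilities we obtain such a profile in which no agent gains more than a prescribed $\eta>0$ by deviating.

We then give a game with graded membership that succeeds. Suppose that the communities are sufficiently good expanders with sufficiently small pairwise overlaps, that each takes at least a fixed share of its members' edges, and that together they contain nearly all edges at every node. Then every stable equilibrium marks out one community, up to an arbitrarily small fraction of its volume. The number and sizes of the communities are unrestricted, and degrees may be constant. If the volumes are comparable, every community arises in this way. Under a further gap condition, repeated play recovers all communities exactly.

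## 1 Introduction

People belong to several communities at once, and they choose these communities for their own benefit. Chen, Liu, Sun and Wang [11] turned this observation into a detection method. In their *community formation game*, every node picks a set of labels, receives a gain and pays a loss. They showed that locally linear gains and losses give a potential game, so equilibria exist, and they reported good experimental results for a gain based on modularity. They left the search for more suitable gain and loss functions open.

Existence of equilibria does not say that an equilibrium is related to the true communities. A potential game may have many equilibria, and the agents have no reason to prefer the one that the analyst wants. For an equilibrium to serve as a definition of community structure, we need a game whose equilibria, or at least whose stable equilibria, are all correct. In this paper, we rule out such games in a broad class and construct one outside it.

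Our negative result (Theorem 1) concerns anonymous potential games with bounded utilities, in which an agent depends arbitrarily on a bounded neighborhood and weakly on everyone else. The number of labels is unrestricted, and the class includes the game of [11] with a bounded number of memberships per agent. The network is a random regular graph of constant degree with planted communities of linear size. Every such game has a profile that is almost independent of the communities, and from which no group of up to $\beta n$ agents can raise the potential by more than $\eta$ per member. Here $\eta>0$ is arbitrary and $\beta>0$ does not depend on $n$. With integer utilities, this profile is an exact equilibrium that resists perturbation.

Our positive result uses the *effort game*, in which an agent chooses a real amount of effort instead of joining or leaving. Her utility depends on her own effort, her friends' efforts and one public total. We assume that the network is, up to a small share of arbitrary edges at each node, a union of good expanders with small pairwise overlaps. Each expander must take at least a $1/\kappa$ share of its members' edges, and $\kappa$ is the only parameter that the game needs. We prove that every stable equilibrium is close to a single community (Theorem 2). We also prove that every community of volume at most $\kappa$ times the smallest is close to a stable equilibrium (Theorem 3). Overlap thus appears as multiplicity of equilibria. Every node may lie in several communities, and most edges of a member may leave her community.

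Finally, on connected networks of this kind, gradient play reaches a stable equilibrium from almost every start (Theorem 4). With comparable volumes and a gap condition, alternating the effort game with join and leave operations lists the communities exactly (Theorem 5). The constants in the positive results are far from practical, and we prove no bound on running time.

### 1.1 Related work

Several centralized algorithms provably find overlapping communities. Abbe and Sandon [1] treat a fixed number of communities, and Anandkumar et al. [3] treat random mixed memberships. Our assumptions are closest to those of Arora et al. [5], from whom we take the edge-share and gap conditions. They allow more ambient edges, but need edge probability of order at least $|C|^{-1/2}$ inside a community $C$.

Local search has been analyzed mainly for disjoint communities. Cohen-Addad et al. [12] show that local modularity moves recover two blocks from a random bisection when the signal is strong. Bhamidi et al. [9] exhibit a barrier for three or more blocks. Their obstruction is specific to modularity and merges two true blocks, so it remains informative. Bandeira, Boumal and Voroninski [8] prove that all second-order critical points of a vector relaxation are informative for two blocks and sufficient signal. We know of no earlier theorem of that kind for an unbounded number of adversarially overlapping communities.

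The effort game combines known ingredients. The bilinear gain comes from network economics [7], as does the selection of equilibria by stability [10]. The potential is a regularized form of the $p$-spectral radius [19]. Pavan and Pelillo [23] used the case $p=1$, with a diagonal regularizer, to define clusters as local maxima.

The negative result builds on the fact that local algorithms cannot find symmetric planted communities [18]. Anastos et al. [4] use batches of local moves to obtain balanced partitions in which almost all agents of a majority game are satisfied. Hutchcroft, Rospuskova and Tamuz [16] maximize a potential over local rules. Balliu et al. [6] prevent cascades by exhausting joint moves with large gain per node. Their algorithm uses polylogarithmic radius, which exceeds the diameter of our graphs. We keep the radius constant and then satisfy *every* agent while changing few strategies. For this we use Ekeland's variational principle [13] and the dismantling argument of Janson and Thomason [17].

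Section 2 proves the negative result. Section 3 defines the effort game and describes its stable equilibria. Section 4 treats dynamics and exact recovery, and Section 5 lists open problems.

## 2 Games with bounded local utilities

Graphs have no loops or isolated nodes, and parallel edges are allowed. "With high probability" refers to $n\to\infty$ with all other parameters fixed.

### 2.1 Planted graphs and local games

**Planted graphs.** Fix integers $r\ge1$ and $d\ge3$, and a real $\alpha>0$. Let $C_1,\dots,C_K\subseteq V=[n]$ have at least $\alpha n$ nodes each, with $d|C_a|$ even, and let every node lie in exactly $r$ of them. The *planted graph* is the union of independent uniformly random simple $d$-regular graphs on the sets $C_a$. It is regular of degree $\Delta=rd$. This is a regular version of the benchmark of [20] used in [11].

**Local games.** Each agent $v$ chooses $L_v$ from a common finite menu of label sets, which may depend on $n$. The *census* of a profile $\mathcal L$ records how many agents use each label set. We write $|\mathcal L-\mathcal L'|$ for the number of agents on which two profiles differ.

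**Definition 1 (Local game).** *A game with utilities $u_v(\mathcal L)\in[0,M]$ is $(R,M)$-local if the following hold.*

1. *There is an exact potential $\Phi$ [22]: a move by one agent changes $\Phi$ and her utility by the same amount.*
2. *One rule, common to all agents, computes $u_v$ from the census and the isomorphism class of the radius-$R$ ball rooted at $v$, marked with the strategies.*
3. *A move by an agent at distance more than $R$ from $v$ changes $u_v$ by at most $M/n$.*

For example, consider the game of [11] with their loss factor $1/m$, where $m$ is the number of edges, and with at most $\Delta$ labels per agent. After multiplication by $2m$, its utility is
$$\#\{\text{edges } vw: L_v\cap L_w\neq\emptyset\}-\frac{\Delta}{n}\sum_w|L_v\cap L_w|-2(|L_v|-1).$$
Up to an additive constant, this game is $(1,O(\Delta^2))$-local.

**Definition 2 (Uninformative profile).** *A profile is $\xi$-uninformative if, for every $a$, the law of $L_v$ for uniform $v\in C_a$ is within total variation distance $\xi$ of its law for uniform $v\in V$.*

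In such a profile, each label is held by nearly the same fraction of every planted community.

The *value* of a joint move is the increase in $\Phi$ that it causes. A move by $h$ agents has value between $-Mh$ and $Mh$. If the movers form groups $X_i$ at pairwise distance more than $R$, then
$$\Big|\text{value of the whole move}-\sum_i\text{value of the move of }X_i\text{ alone}\Big|\le 2Mh^2/n.\tag{1}$$
To see this, let the agents move one at a time. Each step contributes a difference of two utilities, and earlier moves in other groups alter each of these by at most $Mh/n$.

### 2.2 Uninformative equilibria

We first show that a small set of agents splits into bounded groups that barely interact. We then find an uninformative profile that few bounded groups can improve, and repair it.

**Lemma 1.** *For all positive integers $T,\ell$ there is $\beta_1>0$ such that, with high probability, (i) all but $o(n)$ radius-$T$ balls of the planted graph are trees, and (ii) every set of $h\le\beta_1n$ nodes spans at most $(1+1/\ell)h$ edges.*

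*Proof.* Generate each of the $K\le r/\alpha$ graphs by randomly pairing half-edges. They are all simple with probability bounded away from zero [25], so it suffices to work in this model. Any $j\le\alpha n/4$ prescribed pairs appear with probability at most $(2/(\alpha n))^j$. Hence the expected number of cycles of each fixed length is $O(1)$, which gives (i).

Put $j=\lfloor(1+1/\ell)h\rfloor+1$. For small $h/n$, the expected number of $h$-sets violating (ii) is at most
$$\binom nh\binom{\Delta^2h^2}{j}\Big(\frac2{\alpha n}\Big)^j\le\big(c\,(h/n)^{1/\ell}\big)^h,$$
where $c$ depends only on $\Delta$ and $\alpha$. For small $\beta_1$, the sum over $h\le\beta_1n$ is $o(1)$. □

**Lemma 2.** *For every $R$ and $\sigma>0$ there are $b$ and $\beta_0>0$ such that the following holds with high probability. From any set $X$ of at most $\beta_0n$ nodes, one can discard at most $\sigma|X|$ nodes and split the rest into groups at pairwise distance more than $R$, each contained in a connected set of at most $b$ nodes.*

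*Proof.* Let $D=\Delta^{R+1}$, which bounds the size of a radius-$R$ ball. Take an integer $\ell\ge6D^2/\sigma$, and put $\beta_0=\beta_1/D$ and $b=\Delta\ell$. Let $Y$ be the $R$-neighborhood of $X$.

Consider a component of $G[Y]$ with $h>\ell$ nodes. By Lemma 1, deleting at most $h/\ell+1\le2h/\ell$ edges leaves a spanning tree. Root the tree and repeatedly cut off a minimal rooted subtree with at least $\ell$ nodes. This deletes at most $h/\ell$ more edges and leaves pieces of size at most $b$. Each smaller component of $G[Y]$ forms one piece.

Discard the nodes of $X$ within distance $R$ of a deleted edge. There are at most $2D\cdot3|Y|/\ell\le\sigma|X|$ of them. If two remaining nodes are within distance $R$, a shortest path between them lies in $Y$ and avoids the deleted edges. They are therefore in the same piece. □

Given $b$ and $\eta$, call a node $v$ *improvable* if some move of at most $b$ agents, all within distance $b$ of $v$, has value greater than $\eta/4$.

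**Lemma 3.** *Fix $R,M,b$ and $\eta,\delta,\xi>0$. With high probability, every $(R,M)$-local game on the planted graph has a $\xi$-uninformative profile with at most $\delta n$ improvable nodes.*

*Proof.* Put $\rho=2b+R$. Choose $N\ge32Mb^2/\eta$ so large that $\Delta^{\rho+1}$ independent uniform colors from $[N]$ are distinct with probability at least $1-\delta/4$. Put $J=\lceil16NM/(\delta\eta)\rceil+1$ and $T=J(\rho+b)$.

Color the nodes independently from $[N]$. The *$t$-type* of a node is the isomorphism class of its colored, rooted radius-$t$ ball. A node is *clean* if its radius-$\rho$ ball has no repeated color. Nodes at distance more than $2T$ have independent $T$-types. By Lemma 1(i) and Chebyshev's inequality, the frequency of each $T$-type, in $V$ and in each $C_a$, converges in probability to its probability in the colored $\Delta$-regular tree. We can therefore fix a coloring, independently of the game, such that:

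- every color is used at most $2n/N$ times;
- at most $\delta n/2$ nodes are not clean;
- the law of the $T$-type on each $C_a$ is within total variation distance $\xi$ of its law on $V$.

Call a profile *$t$-local* if $L_v$ is a function of the $t$-type of $v$. For $t\le T$, every such profile is $\xi$-uninformative. Let $\mathcal L^t$ maximize $\Phi$ among $t$-local profiles.

Suppose that $\mathcal L^t$ has more than $\delta n$ improvable nodes. For some color, the set $Z$ of clean improvable nodes of that color satisfies $\delta n/(2N)\le|Z|\le2n/N$. Its members are at pairwise distance more than $\rho$.

Two nodes with the same $(t+\rho)$-type have isomorphic radius-$\rho$ balls, including colors and strategies. Corresponding moves within distance $b$ of them change the census identically, so they have equal value. Thus $Z$ is a union of $(t+\rho)$-type classes. For each such class, choose one move witnessing improvability, and specify the movers by their colors. Perform the chosen moves around all nodes of $Z$.

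The resulting profile is $(t+\rho+b)$-local, and the moving groups are at pairwise distance more than $R$. By (1),
$$\Phi(\mathcal L^{t+\rho+b})-\Phi(\mathcal L^t)\ge\frac{\eta|Z|}4-\frac{2Mb^2|Z|^2}n\ge\frac{\eta|Z|}8\ge\frac{\delta\eta n}{16N}.$$
Any two values of $\Phi$ differ by at most $Mn$. So this cannot happen for all $t=j(\rho+b)$ with $0\le j<J$. □

**Theorem 1.** *Fix $r,d,\alpha,R,M$ and $\eta>0$. There is $\beta>0$ such that, for every $\xi>0$, the following holds with high probability. Every $(R,M)$-local game on the planted graph has a $\xi$-uninformative profile $\mathcal L^*$ with*
$$\Phi(\mathcal L)-\Phi(\mathcal L^*)\le\eta\,|\mathcal L-\mathcal L^*|\qquad\text{whenever }|\mathcal L-\mathcal L^*|\le\beta n.\tag{2}$$
*Suppose also that every strictly improving unilateral move gains at least $2\eta$, as it does for integer utilities and $\eta=1/2$. Then $\mathcal L^*$ is a Nash equilibrium. Moreover, if any $h\le\beta n/(M/\eta+3)$ strategies in $\mathcal L^*$ are changed arbitrarily, at most $(M/\eta+1)h$ strictly improving moves can follow.*

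*Proof.* Apply Lemma 2 with $\sigma=\eta/(8M)$, and put $\beta=\min\{\beta_0/2,\eta/(32M)\}$. Choose $\delta>0$ with $2Mb\delta/\eta\le\min\{\beta,\alpha\xi/4\}$. Let $\mathcal L^\circ$ be the profile given by Lemma 3 with $\xi/2$ in place of $\xi$.

Consider a move from $\mathcal L^\circ$ to $\mathcal L$ by $h\le2\beta n$ agents, and split the movers by Lemma 2. The discarded agents contribute at most $\eta h/8$ to its value, and the error in (1) is at most $\eta h/8$. A group without an improvable node has value at most $\eta/4$. At most $\delta n$ other groups exist, each of value at most $Mb$. Hence
$$\Phi(\mathcal L)-\Phi(\mathcal L^\circ)\le\eta h/2+Mb\delta n.$$

Let $\mathcal L^*$ maximize $\Phi(\mathcal L)-\eta|\mathcal L-\mathcal L^\circ|$ subject to $|\mathcal L-\mathcal L^\circ|\le2\beta n$, and put $h^*=|\mathcal L^*-\mathcal L^\circ|$. Comparison with $\mathcal L^\circ$ gives $\eta h^*\le\eta h^*/2+Mb\delta n$, so $h^*\le\min\{\beta,\alpha\xi/4\}\,n$. Each law in Definition 2 changes by at most $\xi/4$, so $\mathcal L^*$ is $\xi$-uninformative. Every profile within distance $\beta n$ of $\mathcal L^*$ was a candidate in the maximization, and (2) follows from the triangle inequality.

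Under the extra assumption, (2) excludes improving unilateral moves. Now change $h\ge1$ strategies and make $j$ improving moves. As long as $h+j\le\beta n$, inequality (2) gives $2\eta j-Mh\le\eta(h+j)$, that is, $j\le(M/\eta+1)h$. The first integer $j$ above this bound still satisfies $h+j\le\beta n$, so it is never reached. □

Theorem 1 holds even when $r=1$, where no edge joins two communities, and even when the game is chosen after seeing the graph. It concerns the solution concept. A particular dynamic from a particular start may still avoid $\mathcal L^*$.

## 3 A game with graded membership

Theorem 1 suggests that arbitrarily small gains must be able to move the agents. We therefore let strategies be real numbers.

### 3.1 The effort game

Let $G=(V,E)$ have adjacency matrix $A$ and degrees $d_v$, and put $\operatorname{vol}S=\sum_{v\in S}d_v$. Inner products and norms are weighted by degree:
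$$\langle x,y\rangle=\sum_vd_vx_vy_v,\qquad\|x\|_p^p=\sum_vd_v|x_v|^p,\qquad\|x\|=\|x\|_2.$$
Let $(Wx)_v=d_v^{-1}\sum_wA_{vw}x_w$ be the average of $x$ over the friends of $v$. Given $\kappa\ge1$, set
$$q=300\kappa^4,\qquad p=1+\frac1q,\qquad H=(8\kappa)^q,\qquad\theta=\frac1{qH},\qquad\tau=(4\kappa)^{1-q}.$$

**Definition 3 (Effort game).** *Agent $v$ chooses an effort $x_v\ge0$. Her utility is $u_v=g_v-\ell_v$, where*
$$g_v(x)=2x_v\sum_wA_{vw}x_w,\qquad\ell_v(x)=\theta d_vx_v^2+\tfrac12\big(\|x\|_p^2-1\big)^2.$$
*The members at $x$ are the agents in $S(x)=\{v:x_v>\tau(Wx)_v\}$.*

The loss consists of a private cost and a shared charge for missing a common budget. An agent is a member if her effort exceeds a fixed fraction of her friends' average. The game has the exact potential
$$\Phi(x)=Q(x)-\tfrac12\big(\|x\|_p^2-1\big)^2,\qquad Q(x)=\langle x,Wx\rangle-\theta\|x\|^2.$$

**Definition 4 (Stable equilibrium).** *A Nash equilibrium $x$ is stable if the Hessian of $\Phi$, in the coordinates with $x_v>0$, is negative semidefinite.*

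This only excludes linear instability. A global maximum of $\Phi$ exists and is a stable equilibrium.

**Definition 5 (Cover).** *A $(\kappa,\varepsilon)$-cover of $G$ is a nonempty family $\mathcal C$ of node sets, with pairwise edge-disjoint subgraphs $G_C$ on the node sets $C\in\mathcal C$, such that:*

- *(C1) every $v\in C$ has degree $d_v^C\ge d_v/\kappa$ in $G_C$;*
- *(C2) all eigenvalues of the random walk on $G_C$, except one, have absolute value at most $\varepsilon$;*
- *(C3) $\operatorname{vol}(C\cap C')\le\varepsilon\sqrt{\operatorname{vol}C\cdot\operatorname{vol}C'}$ for distinct $C,C'\in\mathcal C$;*
- *(C4) at most $\varepsilon d_v$ edges at any node $v$ belong to no $G_C$.*

From now on, $G$ has such a cover, and $\varepsilon$ is sufficiently small in terms of $\kappa$. The notation $o(\cdot)$ now refers to $\varepsilon\to0$, at a rate depending only on $\kappa$.

### 3.2 Stable equilibria and communities

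Define
$$m_C=\sum_{v\in C}d_v^C,\qquad\mu_C(x)=\frac1{m_C}\sum_{v\in C}d_v^Cx_v,\qquad(Px)_v=\sum_{C\ni v}\frac{d_v^C}{d_v}\mu_C(x).$$
Note that $m_C\ge\operatorname{vol}C/\kappa$ and $\sum_Cd_v^C\le d_v$. Let $P_{\mathcal B}$ denote the sum defining $P$ restricted to a subfamily $\mathcal B$. Jensen's inequality gives
$$\|P_{\mathcal B}x\|^2\le\sum_{C\in\mathcal B}m_C\mu_C(x)^2=\langle x,P_{\mathcal B}x\rangle\le\|x\|^2.\tag{3}$$

By (C2), the quadratic form of $G_C$ differs from $m_C\mu_C(x)^2$ by at most $\varepsilon\sum_vd_v^Cx_v^2$. The edges in (C4) contribute at most $\varepsilon\|x\|^2$ in absolute value. Since $W$ and $P$ are self-adjoint, $\|W-P\|\le2\varepsilon$. Lemma 4 and Theorem 2 use the matrix $A$ only through two weaker facts:
$$\|W-P\|\le3\kappa\varepsilon,\qquad\text{every }v\in C\text{ has at least }\frac{3d_v}{4\kappa}\text{ edges into }C.\tag{4}$$
This will let us delete edges in Section 4 while keeping the numbers $d_v$ and $d_v^C$.

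**Lemma 4.** *Put $\lambda=(\|x\|_p^2-1)\|x\|_p^{2-p}$. A profile $x$ is a Nash equilibrium if and only if $\lambda>0$ and*
$$(Wx)_v=\theta x_v+\lambda x_v^{1/q}\quad\text{for all }v.\tag{5}$$
*If $x$ is stable, then every $f$ that vanishes where $x$ does and has $\sum_vd_vx_v^{1/q}f_v=0$ satisfies*
$$\langle f,Wf\rangle\le\sum_{v:\,x_v>0}d_v\Big(\theta+\frac\lambda qx_v^{1/q-1}\Big)f_v^2.\tag{6}$$

*Proof.* At $x=0$, a small effort $t$ earns agent $v$ the positive amount $(d_v^{2/p}-\theta d_v)t^2-O(t^4)$. So an equilibrium is nonzero. The derivative $\partial u_v/\partial x_v$ is $2d_v$ times the left side of (5) minus the right side. At an equilibrium it vanishes when $x_v>0$. When $x_v=0$ it is nonnegative by this formula, so it must vanish as well. This proves (5), which implies $\lambda\|x\|_p^p=Q(x)$.

Suppose that $\lambda\le0$. Then $Wx\le\theta x$ coordinatewise. Summing over $C$ with weights $d_v$ and using (4) gives
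$$\frac3{4\kappa}\sum_{v\in C}d_vx_v\le\theta\sum_{v\in C}d_vx_v.$$
So $x$ vanishes on every $C\in\mathcal C$. Then $Px=0$, so $Q(x)<0$ by (4), and $\lambda<0$. Now an agent with $x_v=0$ who makes a small effort $t$ lowers the shared charge by order $t^p$, at a private cost of order $t^2$. This contradicts equilibrium.

Conversely, assume (5) and $\lambda>0$. Replace the shared charge by $\frac12\max\{\|x\|_p^2-1,0\}^2$. The new utility is concave in $x_v$, is everywhere at least $u_v$, and equals $u_v$ near $x$. It is stationary at $x$, so $x_v$ is a best response.

Finally, along $f$ the first derivative of $\|x\|_p^p$ vanishes. The second derivative of $\Phi$ is then twice the left side of (6) minus twice the right side. □

By (5), effort grows like the $q$-th power of the friends' average until the private cost takes over. The high power amplifies any lead of one community over another. The private cost keeps effort from collecting on a few nodes.

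**Theorem 2.** *For every $\kappa\ge1$ and $\gamma>0$ there is $\varepsilon>0$ with the following property. If $G$ has a $(\kappa,\varepsilon)$-cover $\mathcal C$, then for every stable equilibrium $x$ of the effort game there is $C\in\mathcal C$ with*
$$\operatorname{vol}\big(S(x)\triangle C\big)\le\gamma\operatorname{vol}C.\tag{7}$$

*Proof.* Divide $x$ by $\lambda^{q/(q-1)}$. This preserves $S(x)$, and (5) and (6) now hold with $1$ in place of $\lambda$. Put $a=Wx$. Then $x=\varphi(a)$ coordinatewise, where $\varphi$ is the inverse of $t\mapsto\theta t+t^{1/q}$.

The function $\varphi$ is increasing and $1/\theta$-Lipschitz, $\varphi(t)/t$ is increasing, and $\varphi(t)\le\min\{t^q,t/\theta\}$. Since $\theta3^q\le1/3$ and $3^q\ge8\kappa$, we also have
$$\varphi(t)\ge(3t/4)^q\ \text{ for }t\le4,\qquad\varphi(t)\ge2\kappa t\ \text{ for }t\ge4.\tag{8}$$

*Step 1: very large efforts are negligible.* Let $y=\varphi(Px)$. By (4), $\|x-y\|=o(\|x\|)$. Let $\mathcal B$ consist of the communities with $\mu_C(x)>4\kappa$. On such a community $Px\ge\mu_C(x)/\kappa>4$, so $y\ge2\mu_C(x)$ by (8). Hence $\mu_C(x)\le\mu_C(y-x)$, and (3) gives $\|P_{\mathcal B}x\|\le\|y-x\|$. The other communities contribute at most $4\kappa$ to each entry of $Px$. Therefore
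$$\|\max\{a-4\kappa,0\}\|\le\|a-Px\|+\|P_{\mathcal B}x\|=o(\|x\|).$$

Let $z_v=x_v$ when $a_v\le8\kappa$, and $z_v=0$ otherwise. When $a_v>8\kappa$, we have $x_v\le2(a_v-4\kappa)/\theta$. Thus
$$0\le z\le H,\qquad\|x-z\|=o(\|x\|),\qquad\|a-Pz\|=o(\|x\|).\tag{9}$$

*Step 2: at most one community has $\mu_C(z)\ge\nu$, where $\nu=1/(8\kappa^2)$.* Suppose that $C_1$ and $C_2$ both do. Write $m_i=m_{C_i}$ and $\mu_i=\mu_{C_i}(z)\le H$. Choose $t_1,t_2$ with $t_1^2+t_2^2=1$ such that
$$f=z\cdot\Big(\frac{t_1\mathbf 1_{C_1}}{\sqrt{m_1}}+\frac{t_2\mathbf 1_{C_2}}{\sqrt{m_2}}\Big)$$
satisfies the one linear constraint in Lemma 4. Put $\bar\mu=t_1^2\mu_1+t_2^2\mu_2\in[\nu,H]$. By (C1),
$$\sum_{v:\,z_v>0}d_vf_v^2/z_v\le2\kappa\bar\mu,\qquad\text{and so}\qquad\|f\|^2\le2\kappa H^2.$$

By (C3), $\sqrt{m_i}\,\mu_{C_i}(f)$ differs from $t_i\mu_i$ by at most $H\kappa\varepsilon$. Hence (3) and (4) give
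$$\langle f,Wf\rangle\ge t_1^2\mu_1^2+t_2^2\mu_2^2-o(1)\ge\nu\bar\mu-o(1).$$
Where $z_v>0$, we have $\theta x_v+x_v^{1/q}/q\le9\kappa/q$. The right side of (6) is therefore at most $18\kappa^2\bar\mu/q\le\nu\bar\mu/2$. Since $\bar\mu\ge\nu$, this contradicts (6) for small $\varepsilon$.

*Step 3: one community carries the effort.* Let $C$ maximize $\mu_C(z)$, and let $U=\{v:(Pz)_v\le1/2\}$. On $U$ we have $\varphi(Pz)\le Pz/2$. By (3) and (9),
$$\|x\mathbf 1_U\|\le\tfrac12\|Pz\|+\|x-\varphi(Pz)\|\le\big(\tfrac12+o(1)\big)\|x\|.$$
So $U\ne V$, which forces $\mu_C(z)>1/2$. By Step 2, $Pz\le\nu$ outside $C$, so $V\setminus C\subseteq U$ and $\|x\mathbf 1_C\|^2\ge(3/4-o(1))\|x\|^2$. Together with (9) and (3), this yields
$$\|z\mathbf 1_C\|\ge\tfrac12\|x\|,\qquad\frac{\operatorname{vol}C}{4\kappa}\le\|x\|^2\le4H^2\operatorname{vol}C.\tag{10}$$

*Step 4: membership.* We have $Pz>1/(2\kappa)$ on $C$ and $Pz\le1/(8\kappa)$ elsewhere. If $a_v\le1/(4\kappa)$, then $x_v\le a_v^q\le\tau a_v$, so $v\notin S(x)$. If $a_v\ge3/(8\kappa)$, then (8) and the monotonicity of $\varphi(t)/t$ give $x_v/a_v\ge\frac34(9/8)^{q-1}\tau>\tau$, so $v\in S(x)$.

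Every $v\in S(x)\triangle C$ therefore has $|a_v-(Pz)_v|\ge1/(8\kappa)$. By (9) and (10),
$$\operatorname{vol}(S(x)\triangle C)\le64\kappa^2\|a-Pz\|^2=o(\operatorname{vol}C).\qquad\square$$

**Theorem 3.** *For every $\kappa\ge1$ and $\gamma>0$ there is $\varepsilon>0$ with the following property. If $G$ has a $(\kappa,\varepsilon)$-cover $\mathcal C$, and $C\in\mathcal C$ has $\operatorname{vol}C\le\kappa\operatorname{vol}C'$ for all $C'\in\mathcal C$, then some stable equilibrium satisfies (7) for this $C$.*

*Proof.* Let $F(x)=Q(x)/\|x\|_p^2$, which is invariant under scaling. We have
$$\Phi(x)=(F(x)+1)\|x\|_p^2-\tfrac12\|x\|_p^4-\tfrac12.$$
So a local maximum of $F$ with $F>0$, scaled to $\|x\|_p^2=F(x)+1$, is a local maximum of $\Phi$. It satisfies (5) with $\lambda>0$, and by Lemma 4 it is a stable equilibrium.

Put $w=\operatorname{vol}C$ and $\zeta=\theta^2/(16\kappa^5)$. Write $x=x'+x''$, where $x'=x\mathbf 1_C$. Let $x$ maximize $F$ over the nonzero $x\ge0$ with $\|x''\|\le\zeta\|x\|$, scaled so that $\|x\|^2=w$. We show that this constraint is not tight.

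Every $m_{C'}$ is at least $w/\kappa^2$. For $y\ge0$, inequality (3) gives $\mu_{C'}(y)\le\kappa\|y\|/\sqrt w$, and Jensen's inequality gives $\sum_{C'}m_{C'}\mu_{C'}(y)^p\le\|y\|_p^p$. Hence
$$\langle y,Py\rangle\le\big(\kappa\|y\|/\sqrt w\big)^{2-p}\|y\|_p^p.\tag{11}$$
By (4), $F(x)\ge F(\mathbf 1_C)\ge w^{1-2/p}/(2\kappa)>0$. Thus $\langle x,Px\rangle\ge\theta w/2$, and (11) gives $\|x\|_p^p\ge\theta w/(2\kappa)$. Consequently
$$\Lambda:=F(x)\|x\|_p^{2-p}\ge\frac\theta{4\kappa^2}=(\kappa\zeta)^{1/2}\ge(\kappa\zeta)^{2-p}.$$

Suppose that $\|x''\|=\zeta\sqrt w$. By (11), $\langle x'',Px''\rangle\le\Lambda\|x''\|_p^p$. By the maximality of $x$, $Q(x')\le F(x)\|x'\|_p^2\le\Lambda\|x'\|_p^p$. For $C'\ne C$, the Cauchy–Schwarz inequality and (C3) give
$$m_{C'}\mu_{C'}(x')^2\le\frac{\operatorname{vol}(C\cap C')}{m_{C'}}\sum_{v\in C'}d_v^{C'}x_v^2\le\kappa^2\varepsilon\sum_{v\in C'}d_v^{C'}x_v^2.$$
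Since $\mu_C(x'')=0$, it follows that $\langle x',Px''\rangle\le\kappa\sqrt\varepsilon\,w$. Using (4) once more,
$$Q(x)\le Q(x')+\langle x'',Px''\rangle-\theta\zeta^2w+o(w)<\Lambda\|x\|_p^p=Q(x),$$
a contradiction. So $x$ is a local maximum of $F$ and gives a stable equilibrium.

Let $C^*$ be the community that the proof of Theorem 2 assigns to this equilibrium, and use the scaling of that proof. If $C^*\ne C$, then (C3) and (10) give $\operatorname{vol}(C\cap C^*)\le\varepsilon\sqrt\kappa\operatorname{vol}C^*=o(\|x\|^2)$. Hence
$$\|z\mathbf 1_{C^*}\|\le H\sqrt{\operatorname{vol}(C\cap C^*)}+\zeta\|x\|<\tfrac12\|x\|,$$
contrary to (10). Thus $C^*=C$. □

### 3.3 Benchmark graphs

The negative and positive results apply to the same networks. Take a planted graph with communities of equal size, any two of which share at most an $\varepsilon$ fraction of their nodes. Friedman [14] proved that, for fixed $d\ge3$, the nontrivial adjacency eigenvalues of a random $d$-regular graph have absolute value at most $2\sqrt{d-1}+1$ with high probability. For a large constant $d$, the planted communities therefore form an $(r,\varepsilon)$-cover. On this graph, every integer-valued $(R,M)$-local game has an uninformative equilibrium. Yet the stable equilibria of the effort game with $\kappa=r$ give all the planted communities and nothing else, up to relative error $\gamma$.

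The benchmark of [20] also has a constant share of random background edges. We can treat an expanding background as one more community $V\in\mathcal C$, which (C3) allows when the other communities are small. If every node also lies in another community, the proof of Theorem 2 never selects $V$. Otherwise Steps 2 and 3 would give
$$\frac{m_V}2<\sum_vd_vz_v\le\kappa\sum_{C\ne V}m_C\mu_C(z)\le\kappa\nu\operatorname{vol}V\le\frac{m_V}8.$$

## 4 Selfish dynamics and exact recovery

In *gradient play*, every agent adjusts her effort in proportion to her marginal utility:
$$\dot x_v=\frac1{2d_v}\frac{\partial u_v}{\partial x_v}=(Wx)_v-\theta x_v-\lambda x_v^{1/q}.$$
We use two standard facts about the gradient flow of a real analytic function on an open set. First, a trajectory with a limit point in the set converges to that point (Łojasiewicz; see [2]). Second, the starting points whose ascent converges to a critical point with a positive Hessian eigenvalue form a null set. This is the center-stable manifold theorem applied to the time-one map, as in [21]; compare the use of strict saddles in [15].

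**Theorem 4.** *Let $G$ be connected and have a $(\kappa,\varepsilon)$-cover, with $\varepsilon$ sufficiently small in terms of $\kappa$. From almost every start in $(0,\infty)^V$, gradient play converges to a stable equilibrium.*

*Proof.* After rescaling coordinates, this is the gradient flow of $\Phi$, which is analytic on $(0,\infty)^V$ and continuously differentiable on its closure. Trajectories are bounded because $\Phi\to-\infty$ at infinity. They stay away from $0$: when $\|x\|_p^2\le1/2$, we have $-\lambda x_v^{1/q}\ge x_v/2$, so all efforts increase.

Suppose that a trajectory first reaches the boundary at a finite time. By connectivity, some vanishing coordinate then has a positive neighbor. That coordinate has positive velocity just before this time, which is impossible.

So the trajectory exists for all time. Since $\Phi$ is bounded above, $\int\|\dot x\|^2\,dt<\infty$, and some nonzero limit point satisfies (5). By connectivity, all its coordinates are positive. It has $\lambda>0$, since otherwise it would vanish on every community, as in the proof of Lemma 4. It is therefore a Nash equilibrium, and the two facts above finish the proof. □

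To list all communities, we follow the convention of [11] that a friendship is rewarded only once. Algorithm 1 retires the edges inside each community after it forms. Throughout, $d_v$ denotes the original degree, including in the definitions of $W$, the norms and the loss.

**Algorithm 1** SelfishCover$(G,\kappa)$

1. Let $x$ be any stable equilibrium of the effort game on the current graph. If $\|x\|_p\le1$, stop.
2. Put $S=S(x)$. A member $v$ now gains $1$ for each current edge into $S$ and pays the fee $d_v/(2\kappa)$, while a nonmember receives $0$. Let agents join or leave $S$, in any order, as long as one of them strictly benefits.
3. Output $S$, delete the edges with both ends in $S$, and return to step 1.

**Theorem 5.** *For every $\kappa\ge1$ there is $\varepsilon>0$ with the following property. Let $G$ have a $(\kappa,\varepsilon)$-cover $\mathcal C$ whose volumes are within a factor $\kappa$ of each other. Assume the gap condition that, for every $C\in\mathcal C$, each node $v$ has at most $\varepsilon d_v$ edges into $C$ that are not edges of $G_C$. Then every execution of Algorithm 1 outputs each $C\in\mathcal C$ exactly once, outputs nothing else, and stops.*

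*Proof.* Suppose that the outputs so far are distinct members of $\mathcal C$, and let $\mathcal B$ be the remaining family. All edges of $G_C$ with $C\notin\mathcal B$ have been deleted. A node $v$ lies in at most $\kappa$ communities, so by the gap condition it has lost at most $\kappa\varepsilon d_v$ other edges. Hence the current graph has $\|W-P_{\mathcal B}\|\le(2+\kappa)\varepsilon$, and it satisfies (4) for the family $\mathcal B$.

If $\mathcal B$ is empty, then $Q(x)<0$ for all $x\ne0$. The first paragraph of the proof of Lemma 4 gives $\lambda<0$, and the algorithm stops. Otherwise Lemma 4 gives $\|x\|_p>1$. Theorem 2, with $\gamma=1/(640\kappa^5)$, then gives $C\in\mathcal B$ satisfying (7). We show that step 2 ends at $C$, by an argument modeled on expander decoding [24].

The game in step 2 has the potential $\Psi(S)=e(S)-\operatorname{vol}S/(2\kappa)$, where $e(S)$ counts current edges inside $S$. In particular, step 2 terminates. Put $X=S\triangle C$, and call $X$ *small* if $\operatorname{vol}X\le\operatorname{vol}C/(8\kappa^3)$. Every $m_{C'}$ is at least $\operatorname{vol}C/\kappa^2$, so a nonempty small $X$ satisfies
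$$\langle\mathbf 1_X,W\mathbf 1_X\rangle\le\Big(3\kappa\varepsilon+\frac{\kappa^2\operatorname{vol}X}{\operatorname{vol}C}\Big)\operatorname{vol}X<\frac{\operatorname{vol}X}{4\kappa}.\tag{12}$$
Members of $C$ have at least $3d_v/(4\kappa)$ edges into $C$, and other nodes have at most $d_v/(4\kappa)$. Expand $\Psi$ around $C$. Each $v\in X$ contributes between $-d_v$ and $-d_v/(4\kappa)$ to the linear term. By (12), the quadratic term has absolute value at most $\operatorname{vol}X/(8\kappa)$. Thus, for small $X$,
$$\frac{\operatorname{vol}X}{8\kappa}\le\Psi(C)-\Psi(S)\le2\operatorname{vol}X.$$

Initially $X$ is small and $\Psi(C)-\Psi(S)\le2\gamma\operatorname{vol}C$. Since $\Psi$ increases, $\operatorname{vol}X\le16\kappa\gamma\operatorname{vol}C$ whenever $X$ is small. An agent $v\notin X$ benefits from moving only if more than $d_v/(4\kappa)$ of her edges lead into $X$, which forces $d_v\le4\kappa\operatorname{vol}X$. After any move, therefore, $\operatorname{vol}X\le80\kappa^2\gamma\operatorname{vol}C$, so $X$ remains small.

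At the end, no agent in $X$ benefits from moving. Each of them then has at least $d_v/(4\kappa)$ edges into $X$. By (12), $X$ is empty, and the algorithm outputs $C$. □

## 5 Conclusion

On planted graphs of constant degree, no bounded, integer-valued local potential game makes all its equilibria informative. Graded membership and stability remove this obstruction. On covers by good expanders with small overlaps, every stable equilibrium of the effort game is close to a true community, and the converse holds when the volumes are comparable.

Several questions remain. Our tolerance $\varepsilon$ is exponentially small in a power of $\kappa$, and we do not know whether another game achieves a polynomial dependence. Theorem 3 does not cover communities much larger than the smallest one, and Theorem 4 gives no rate of convergence. It would also be interesting to extend Theorem 1 to networks of growing degree.
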